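# Learning an Exponential Family from Subpopulations of Any Sizes: A Minimax Rate with Three Thresholds

Claude

*Autonomous unpublished manuscript*

## Contents

1. **Practical Considerations**
   - 1.1 Which Subpopulations Are Useful for Training
   - 1.2 Earlier Work
2. **Notation and Assumptions**
   - 2.1 List of Assumptions
   - 2.2 Regular Models
3. **Some Lemmas and Proofs**
   - 3.1 Sums of Sufficient Statistics
   - 3.2 Identifiability and Stability
4. **Behavior of Small Subpopulations**
   - 4.1 Samples of Size $K+1$
   - 4.2 Pairs
5. **Results on KL Divergence**
   - 5.1 Selection by Testing
   - 5.2 Main Result
   - 5.3 Optimality
   - 5.4 New Densities, Mean and Covariance

## 1 Practical Considerations

Densities $p_1,\dots,p_n$ are drawn independently from an unknown law $\Pi$, and we see $N_i$ independent observations from $p_i$. Qiu, Dai and Zhu (2024) use such data to learn a $K$-dimensional exponential family, built from the mean and leading eigenfunctions of the log-density. They then fit small samples within that family.

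Because they pre-smooth each training sample, their theory needs the smallest training size to diverge. Subpopulations below a cutoff are left out of training. Section S1.1 of their supplement leaves the choice of cutoff open, and uses 75 for data that need only a few components.

This paper determines how much a subpopulation of each size contributes to learning the family.

### 1.1 Which Subpopulations Are Useful for Training

Let
$$N_{\ge j}=\sum_{i=1}^n N_i\,1\{N_i\ge j\}$$
be the number of observations in subpopulations of size at least $j$. Suppose that the densities are $s$-smooth on $[0,1]^d$ and lie in an unknown $K$-dimensional exponential family, with an unknown nondegenerate mixing law. Provided no single subpopulation dominates, we show that the minimax Kullback–Leibler (KL) risk for learning the family is of order
$$r=1\wedge\Big[\frac1{N_{\ge 2K+1}}+\min\Big\{N_{\ge K+1}^{-2s/(2s+d)},\;N_{\ge2}^{-2s/(4s+d)}\Big\}\Big].\tag{1.1}$$
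Our bounds (Theorems 5.1 and 5.2) match up to constants when the first term attains the minimum, as it always does for $K=1$. Otherwise they differ by at most a factor of order $\log^{K+1}(e/r)$. The upper bound also covers infinite-dimensional populations, after adding the sum of the omitted eigenvalues.

Thus three sizes matter, and none of them grows with the amount of data.

- **Size $2K+1$.** Without subpopulations this large, no estimator is uniformly consistent. But they are needed only for a parametric term.
- **Size $K+1$.** These observations count fully toward the nonparametric term, as if they had all come from a single density.
- **Size 2.** Smaller subpopulations still reduce the nonparametric term, with a slower exponent. Singletons do not affect the rate.

For example, take $d=1$, $s=2$, and $n$ subpopulations of size $K+1$. On their own they need not identify the family. Adding about $n^{4/5}$ subpopulations of size $2K+1$, a vanishing fraction, gives the full rate $n^{-4/5}$. No smaller order suffices.

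The dimension $K$ is fixed and known throughout. Our estimators search over finite nets, and we make no claim of computational efficiency.

### 1.2 Earlier Work

For exact dimension $K$, with $d=1$ and $s=2$, Corollary S6.1 of Qiu, Dai and Zhu (2024) bounds the training error by $O_p(1/n+b_n^2)$. Here $b_n^2\ge m^{-4/3}$ for every bandwidth, where $m=\min_iN_i$. Petersen and Müller (2016) also rely on pre-smoothing. Steyer and Greven (2023) allow small samples, but assume Gaussian scores, and their consistency statement requires a known finite basis.

Minimax rates are available for linear models. See Yan and Yao (2026) for discretely observed curves, and Fan, Ke and Shi (2026) for convex combinations of unknown densities. In those models, pairs of observations reveal the relevant subspace. The logarithm removes this property.

Vandermeulen and Scott (2019) proved that groups of size $2k-1$ identify a mixture of $k$ arbitrary distributions, and that this size is sharp; see also Rabani, Schulman and Swamy (2014). Their moment-matching construction, with $k=K+1$, is the starting point of our lower bound. Wei and Nguyen (2022) give rates for finite mixtures with a known kernel. Our mixing law may be continuous, and our kernel is unknown.

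Lemma 3.2 is a quantitative Darmois–Koopman–Pitman theorem (cf. Barndorff-Nielsen and Pedersen 1968). Its proof adapts the projection argument of Johnson and Barron (2004). Lemma 5.1 is the testing method of Le Cam and Birgé (see Birgé 2006). The main new steps are the Lipschitz inverse bound at size $2K+1$ (Proposition 3.1) and the fact that size $K+1$ leaves an ambiguity of bounded dimension (Lemma 4.1).

## 2 Notation and Assumptions

Fix $K\ge1$, $s>1$ and $\mathcal T=[0,1]^d$. The Hölder norm $\|g\|_{C^s}$ bounds the derivatives of order less than $s$, and the Hölder constants of the highest ones with exponent $s-\lceil s\rceil+1$. Distances "dist" and orthogonal projections $P$ refer to the Lebesgue $L^2$ norm $\|\cdot\|_2$. For $z\in\mathcal T^j$, write
$$g[z]=g(z_1)+\dots+g(z_j).$$

For $p\sim\Pi$, let $f=\psi p=\log p-\int\log p$ be the centered log-density. Denote its mean by $\mu$, its covariance function by $G$, and the eigenpairs of $G$ by $(\lambda_k,\varphi_k)$, in decreasing order. Put
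$$\mathcal F_K=\mu+\operatorname{span}(\varphi_1,\dots,\varphi_K),\qquad \tau_K=\sum_{k>K}\lambda_k .$$
The loss of an exponential family $\mathcal Q$ is its mean information-projection error,
$$L(\Pi,\mathcal Q)=E_{p\sim\Pi}\inf_{q\in\mathcal Q}D(p\,\|\,q).$$

The sizes $N_i$ are deterministic, and $N_{\max}=\max_iN_i$. With $1/0=\infty$, define
$$r_1=1\wedge\big(N_{\ge2K+1}^{-1}+N_{\ge K+1}^{-2s/(2s+d)}\big),\qquad r_2=1\wedge\big(N_{\ge2K+1}^{-1}+N_{\ge2}^{-2s/(4s+d)}\big),$$
so that $r=r_1\wedge r_2$.

### 2.1 List of Assumptions

**(A1)** $\|f\|_{C^s}\le M$ almost surely.

**(C1)** $\lambda_K\ge\lambda>0$.

For $d=1$ and $s=2$, (A1) follows from the condition of the same name in Qiu, Dai and Zhu (2024). We require no eigengap and no particular score distribution, and $G$ may have infinite rank.

Positive constants $c,C$ may change from line to line. They depend only on $K,d,s,M,\lambda$ and the regularity bound $R$ below. The estimators may use these quantities, but not $\tau_K$.

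### 2.2 Regular Models

A *model* $(\nu,\phi,\pi)$ consists of functions $\nu$ and $\phi=(\phi_1,\dots,\phi_K)^T$ with integral zero, and a probability law $\pi$ on $\mathbb R^K$. It is *$R$-regular*, or simply *regular*, if
$$\|\nu\|_{C^s},\ \|\phi_k\|_{C^s}\le R,\qquad \int\phi\phi^T\succeq I/R,\qquad \pi(|\theta|\le R)=1,\qquad \operatorname{cov}\pi\succeq I/R.$$
Its *family* is $\mathcal F=\nu+\mathcal S$, where $\mathcal S=\operatorname{span}(\phi_k)$. The corresponding densities are $p_\theta=\exp\{\nu+\theta^T\phi-B(\theta)\}$. We use three elementary properties of regular models.

**(I)** A sample of size $j\le2K+1$ has density
$$p^{(j)}(z)=\int p_\theta^{\otimes j}(z)\,\pi(d\theta)=\exp\{\nu[z]+\Lambda(\phi[z])\},\qquad \Lambda(u)=\log\int e^{\theta^Tu-jB(\theta)}\pi(d\theta).$$
We have $c\le p^{(j)}\le C$. On bounded sets, the derivatives of $\Lambda$ of each order are bounded, and $\nabla^2\Lambda\succeq cI$. Indeed, the Hessian is the covariance of a law whose density with respect to $\pi$ is bounded above and below.

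**(II)** Define a metric on families by
$$\rho(\mathcal F,\tilde{\mathcal F})=\|P_{\mathcal S}-P_{\tilde{\mathcal S}}\|+\|P_{\mathcal F}0-P_{\tilde{\mathcal F}}0\|_2 .$$
For subspaces of equal finite dimension, $\|P_{\mathcal S}-P_{\tilde{\mathcal S}}\|=\|(I-P_{\tilde{\mathcal S}})P_{\mathcal S}\|$. Also $P_{\mathcal F}0=(I-P_{\mathcal S})\nu$. Hence
$$\rho(\mathcal F,\tilde{\mathcal F})\asymp\operatorname{dist}(\nu,\tilde{\mathcal F})+\sum_k\operatorname{dist}(\phi_k,\tilde{\mathcal S}).$$
By Arzelà–Ascoli, the regular families are totally bounded under $\rho$.

**(III)** Suppose that $\rho(\mathcal F,\tilde{\mathcal F})\le t_0$, a small constant. Then $\nu^*=P_{\tilde{\mathcal F}}\nu$ and $\phi_k^*=P_{\tilde{\mathcal S}}\phi_k$ are within $C\rho(\mathcal F,\tilde{\mathcal F})$ of $\nu$ and $\phi_k$, and $\int\phi^*\phi^{*T}\succeq I/(2R)$. So $(\nu^*,\phi^*)$ and $(\tilde\nu,\tilde\phi)$ are two coordinate systems on $\tilde{\mathcal F}$, related by an affine map that is bounded together with its inverse. A mixing law obeying the bounds above in either system therefore gives an $R'$-regular model in both, for a constant $R'$.

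## 3 Some Lemmas and Proofs

### 3.1 Sums of Sufficient Statistics

**Lemma 3.1.** *For a regular model there are a ball $\mathbb B\subset\mathbb R^K$ of radius $c$ and a function $0\le\omega\le C$ on $\mathcal T^K$ such that, for every locally bounded Borel function $H$,*
$$\int_{\mathcal T^K}H(\phi[y])\,\omega(y)\,dy=\int_{\mathbb B}H(v)\,dv.\tag{3.1}$$

*Proof.* The Poincaré inequality gives $\sum_{i\le d}\int\partial_i\phi\,\partial_i\phi^T\succeq cI$. By the integral Cauchy–Binet formula, there are points $y_1^0,\dots,y_K^0$ and indices $i_1,\dots,i_K$ with
$$\big|\det\big(\partial_{i_1}\phi(y_1^0),\dots,\partial_{i_K}\phi(y_K^0)\big)\big|\ge c.$$
Since $s>1$, the derivatives have a common modulus of continuity. We may therefore take the points at distance at least $c$ from the boundary.

Vary coordinate $i_k$ of $y_k$ for each $k$, and freeze the other coordinates anywhere in a sufficiently small fixed neighborhood of their values at $y^0$. By the inverse function theorem, $y\mapsto\phi[y]$ is locally a diffeomorphism in the $K$ free coordinates, with bounded Jacobian. Its image contains a ball $\mathbb B$ of radius $c$ about $\phi[y^0]$, whatever the frozen values.

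Integrating over the frozen coordinates shows that, for uniform $Y$, the law of $\phi[Y]$ dominates $c$ times Lebesgue measure on $\mathbb B$. Take $\omega(y)$ to be the Radon–Nikodym derivative of Lebesgue measure on $\mathbb B$ with respect to this law, evaluated at $\phi[y]$. ∎

Let $\kappa$ be a smooth probability density compactly supported in $\mathbb B$, obtained by translating and scaling a fixed bump. For multi-indices $|\alpha|\le2$, set
$$\Psi_\kappa(u)=\int\Psi(u+v)\kappa(v)\,dv,\qquad w_\alpha(y)=(-1)^{|\alpha|}\omega(y)\,(\partial^\alpha\kappa)(\phi[y]).$$
Then $|w_\alpha|\le C$. For locally bounded Borel $\Psi$, the function $\Psi_\kappa$ is smooth, and (3.1) gives
$$\int\Psi(u+\phi[y])\,w_\alpha(y)\,dy=\partial^\alpha\Psi_\kappa(u).\tag{3.2}$$
In particular, $\int w_0=1$ and $\int w_\alpha=0$ for $\alpha\ne0$.

**Lemma 3.2.** *For a regular model, any bounded $g$ with $\int g=0$, and any bounded Borel $\Psi$,*
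$$\operatorname{dist}(g,\mathcal S)\le C\,\big\|g[\cdot]-\Psi(\phi[\cdot])\big\|_{L^2(\mathcal T^{K+1})}.$$

*Proof.* Put $e(x,y)=\Psi(\phi(x)+\phi[y])-g(x)-g[y]$. Integrate over $y$ against $w_\alpha$ for $|\alpha|\le1$. By (3.2),
$$\Psi_\kappa(\phi(x))=g(x)+a_0+e_0(x),\qquad \nabla\Psi_\kappa(\phi(x))=a+e_1(x),$$
where $a_0\in\mathbb R$ and $a\in\mathbb R^K$ are constants, and $\|e_0\|_2+\|e_1\|_2\le C\|e\|_2$.

The gradient of $\Psi_\kappa\circ\phi-a^T\phi$ is $(D\phi)^Te_1$. By the Poincaré inequality, this function is within $C\|e\|_2$ of a constant. Hence so is $g-a^T\phi$. Since the latter integrates to zero, its norm is at most $C\|e\|_2$. ∎

### 3.2 Identifiability and Stability

**Proposition 3.1.** *Any two regular models satisfy*
$$\rho(\mathcal F,\tilde{\mathcal F})\le C\,\|p^{(2K+1)}-\tilde p^{(2K+1)}\|_2 .$$

*Proof.* Let $\epsilon$ be the norm on the right, and let $e=\log p^{(2K+1)}-\log\tilde p^{(2K+1)}$. By (I), $\|e\|_2\le C\epsilon$.

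Take $X$ uniform on $\mathcal T^{K+1}$, and let $X'$ be a conditionally independent copy given $\tilde\phi[X]$. Take $Y$ uniform on $\mathcal T^K$ and independent of both. Write $U=\phi[X]$, $U'=\phi[X']$ and $g=\nu-\tilde\nu$. Since $\tilde\phi[X]=\tilde\phi[X']$, the terms containing $\tilde\Lambda$ cancel, and
$$e(X,Y)-e(X',Y)=g[X]-g[X']+\Lambda(U+\phi[Y])-\Lambda(U'+\phi[Y]).\tag{3.3}$$
The left side has second moment at most $C\epsilon^2$.

For $u\ne u'$, consider $H(v)=\Lambda(u+v)-\Lambda(u'+v)$. By strong convexity, its derivative in the unit direction of $u-u'$ is at least $c|u-u'|$. Thus $\int_{\mathbb B}(a+H)^2\ge c|u-u'|^2$ for every constant $a$. Condition on $(X,X')$ in (3.3) and apply Lemma 3.1 to obtain
$$E|U-U'|^2\le C\epsilon^2 .$$
Since $\Lambda$ is Lipschitz, (3.3) then gives $E(g[X]-g[X'])^2\le C\epsilon^2$.

These expectations are twice the mean conditional variances given $\tilde\phi[X]$. So $g[X]$ and each $\phi_k[X]$ are within $C\epsilon$ in $L^2$ of a bounded function of $\tilde\phi[X]$. Lemma 3.2, applied to the second model, puts $g$ and each $\phi_k$ within $C\epsilon$ of $\tilde{\mathcal S}$. Now use (II). ∎

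The argument uses the continuity of the sample space. The next example shows that it cannot be replaced by an argument for discrete data.

**Example 3.1.** On three points, let $p_\theta\propto(1,e^\theta,e^{\alpha\theta})$, with $\alpha$ irrational and $\theta$ uniform on $[0,1]$. For any sample size, the probabilities of the possible count vectors are linearly independent functions of $\theta$, because the exponents $j+k\alpha$ are distinct. The mixture is therefore interior, relative to the simplex, to the convex hull of the curve they trace. It stays in that hull when $\alpha$ is perturbed slightly. Hence no finite sample size identifies this family.

## 4 Behavior of Small Subpopulations

Samples of size below $2K+1$ may leave many families possible. We show that they still reduce the search to a small set.

### 4.1 Samples of Size $K+1$

Fix $q\in L^2(\mathcal T^{K+1})$. Let $\mathcal C(\epsilon)$ be the set of families of regular models with $\|p^{(K+1)}-q\|_2\le\epsilon$.

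**Lemma 4.1.** *There are constants $C_0,D_0\ge1$, independent of $q$ and $\epsilon$, with the following property. In the metric space $(\mathcal C(\epsilon),\rho)$, every ball of radius $t\ge C_0\epsilon$ is covered by $2^{D_0}$ balls of radius $t/2$.*

*Proof.* By total boundedness, we may assume that $t$ is below any prescribed constant. Let $(\nu,\phi,\pi)$ represent the center, and let $(\tilde\nu,\tilde\phi,\tilde\pi)$ represent another member of the ball. Express the second model in the coordinates $(\nu^*,\phi^*)$ of (III), and keep the tilde notation. Then
$$\delta=(\tilde\nu-\nu,\ \tilde\phi-\phi)$$
satisfies $\|\delta\|_2\le Ct$. Its Lipschitz constant is bounded, so $\|\delta\|_\infty\le Ct^\beta$ with $\beta=2/(d+2)$.

Set $A=(1,\nabla\tilde\Lambda)$ and $\Psi=\Lambda-\tilde\Lambda$. Subtract the two log-densities in (I) and expand $\tilde\Lambda$ about $\phi[z]$. This gives, on $\mathcal T^{K+1}$,
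$$A(\phi[z])^T\delta[z]=\Psi(\phi[z])+e(z),\qquad \|e\|_2\le C(\epsilon+t^{1+\beta}).\tag{4.1}$$
In particular, $\|\Psi(\phi[\cdot])\|_2\le Ct$.

Write $z=(x,y)$, and let $w$ be the vector of the $K+1$ functions $w_\alpha$ with $|\alpha|\le1$. Integrating (4.1) against $w(y)$ yields
$$\Gamma(\phi(x))\,\delta(x)=h(x)+\int e(x,y)w(y)\,dy,\qquad \Gamma=\begin{pmatrix}1&(\nabla\tilde\Lambda_\kappa)^T\\0&\nabla^2\tilde\Lambda_\kappa\end{pmatrix},\tag{4.2}$$
where
$$h(x)=\begin{pmatrix}\Psi_\kappa\\ \nabla\Psi_\kappa\end{pmatrix}(\phi(x))-\int A(\phi(x)+\phi[y])^T\delta[y]\;w(y)\,dy .$$

We claim that the Sobolev norm $\|h\|_{H^1}$ is at most $Ct$. For the first term, (3.2) gives
$$\|(\partial^\alpha\Psi_\kappa)\circ\phi\|_2\le C\|\Psi(\phi[\cdot])\|_2\le Ct,\qquad|\alpha|\le2,$$
and the chain rule applies. In the second term, $x$ enters only through $A$, which is bounded and has bounded derivatives. This proves the claim.

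By (I), $\Gamma^{-1}\circ\phi$ is bounded and Lipschitz. So (4.2) places $\delta$ within $L^2$ distance $C(\epsilon+t^{1+\beta})$ of the $H^1$ ball of radius $Ct$.

By Rellich's theorem, for any $\zeta>0$ this ball is covered by $C(\zeta)$ balls of radius $\zeta t$ in $L^2$. Assign each family to the ball nearest its $\delta$. By (II), two families assigned to the same ball are at distance at most $C(\zeta t+\epsilon+t^{1+\beta})$. This is at most $t/2$ when $\zeta$, $1/C_0$ and $t$ are small enough. ∎

**Proposition 4.1.** *For every $q$ and $\eta\in(0,1]$, there is a finite set $\mathcal N$ of regular families such that:*

*(i) every ball of radius $t\ge\eta$ contains at most $C(t/\eta)^{D_0}$ points of $\mathcal N$;*

*(ii) every regular model satisfies $\rho(\mathcal F,\mathcal N)\le C(\eta+\|p^{(K+1)}-q\|_2)$.*

*Proof.* Let $\eta_l=2^l\eta$ and $\mathcal C_l=\mathcal C(\eta_l/(2C_0))$. At level $l=0,1,\dots$, keep adding points of $\mathcal C_l$ that are farther than $\eta_l$ from all points already chosen, until none remains. Total boundedness makes the resulting set finite. Every member of $\mathcal C_l$ is within $\eta_l$ of it, which gives (ii).

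A ball of radius $t$ contains at most one point from all the levels with $\eta_l\ge2t$. Its points from any other level $l$ lie in a ball of radius $2t$ in $\mathcal C_l$. Iterating Lemma 4.1 covers that ball by at most $(8t/\eta_l)^{D_0}$ balls of radius $\eta_l/2$. Each contains at most one point of level $l$. Summing over $l$ gives (i). ∎

### 4.2 Pairs

Pairs reveal a linear space that nearly contains the densities themselves. The next result turns such a space into a list of exponential families.

**Proposition 4.2.** *For every nonzero finite-dimensional subspace $W\subset L^2(\mathcal T)$ and $\eta\in(0,1]$, there is a set $\mathcal N$ of regular families with $\log|\mathcal N|\le C\dim(W)\log(e/\eta)$ such that every regular model satisfies*
$$\rho(\mathcal F,\mathcal N)^2\le C\Big(\eta^2+\int\operatorname{dist}(p_\theta,W)^2\,\pi(d\theta)\Big).$$

*Proof.* Given a regular model, write $\epsilon^2$ for the integral, and draw $\theta_0,\dots,\theta_K$ independently from $\pi$. The determinant $\Delta$ with rows $(1,\theta_k^T)$ is bounded, and $E\Delta^2=(K+1)!\det\operatorname{cov}\pi\ge c$. So $P(|\Delta|\ge c_1)\ge c_1$ for a constant $c_1>0$. By Markov's inequality, some realization satisfies
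$$|\theta_k|\le R\ \text{ for all }k,\qquad|\Delta|\ge c_1,\tag{4.3}$$
and also $\max_k\operatorname{dist}(p_{\theta_k},W)\le C\epsilon$.

Take an $\eta$-net of the ball of radius $C$ in $W$, with at most $(C/\eta)^{\dim W}$ points. For each tuple $(g_0,\dots,g_K)$ from the net, choose a regular model and parameters obeying (4.3) that minimize $\max_k\|\tilde p_{\tilde\theta_k}-g_k\|_2$ to within $\eta$. Let $\mathcal N$ consist of the chosen families.

For the given model, some tuple is within $\eta+C\epsilon$ of $(p_{\theta_k})_k$. The model chosen for that tuple satisfies
$$\max_k\|\psi p_{\theta_k}-\psi\tilde p_{\tilde\theta_k}\|_2\le C(\eta+\epsilon).$$
By (4.3), $\nu$ is an affine combination of the $\psi p_{\theta_k}$ with bounded coefficients. Each $\phi_l$ is a combination with bounded coefficients summing to zero. Now apply (II). ∎

## 5 Results on KL Divergence

### 5.1 Selection by Testing

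**Lemma 5.1.** *Let $Z_1,\dots,Z_b$ be independent, with average density $\bar q\le C$. To each point $a$ of a finite metric space $(\mathcal N,\rho)$, attach a nonempty convex set $\mathcal H_a$ of densities bounded by $C$. Assume that $\operatorname{dist}(\mathcal H_a,\mathcal H_{a'})\ge c\rho(a,a')$.*

*There is a constant $c_*>0$ with the following property. Suppose that $t_*\ge b^{-1/2}$ and that every ball of radius $t\ge t_*$ has at most $\exp(c_*bt^2)$ points. Then some estimator $\hat a$ satisfies*
$$E\rho(\hat a,a)^2\le C\{t_*^2+\operatorname{dist}(\bar q,\mathcal H_a)^2\}\qquad\text{for every }a\in\mathcal N .$$

*Proof.* For each pair $a\ne a'$, take closest points $q,q'$ of the closures of $\mathcal H_a,\mathcal H_{a'}$, and put $g=q'-q$. Say that $a'$ beats $a$ if $b^{-1}\sum_ig(Z_i)>\int g(q+q')/2$. Say that $a$ beats $a'$ under the reverse inequality, and break ties arbitrarily.

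By convexity, $\int g(h-q)\le0$ for all $h\in\mathcal H_a$. If $\operatorname{dist}(\bar q,\mathcal H_a)\le\|g\|_2/4$, the mean of the statistic is therefore at least $\|g\|_2^2/4$ below the threshold. Also $|g|\le C$ and $\sum_i\operatorname{var}g(Z_i)\le Cb\|g\|_2^2$. By Bernstein's inequality, $a'$ then beats $a$ with probability at most $\exp\{-8c_*b\rho(a,a')^2\}$, for a suitable $c_*$. The same holds with the roles exchanged.

Let $V(a)$ be the largest distance from $a$ to a point that beats it, or zero if there is none. Let $\hat a$ minimize $V$. Then $\rho(\hat a,a)\le\max\{V(\hat a),V(a)\}=V(a)$. For $t\ge t_*+C\operatorname{dist}(\bar q,\mathcal H_a)$, a union bound over dyadic shells gives
$$P\{V(a)>t\}\le\sum_{l\ge0}\exp(-4c_*b\,4^lt^2)\le C\exp(-4c_*bt^2).$$
Integrate this tail. ∎

### 5.2 Main Result

For a sufficiently small constant $c$, define
$$\bar r=\min\{r_1,\ r_2\log^{K+1}(e/r_2)\}+\exp(-cN_{\ge2K+1}/N_{\max}).$$
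The last term accounts for a few large subpopulations failing to span the family. It is $O(r)$ if the sizes are bounded, or if $N_{\max}\le N_{\ge2K+1}/\log^2(e+N_{\ge2K+1})$. This is the proviso before (1.1).

**Theorem 5.1.** *For any sizes $N_1,\dots,N_n$, there is an estimated $K$-dimensional exponential family $\hat{\mathcal P}$ such that every $\Pi$ obeying (A1) and (C1) satisfies*
$$E\,L(\Pi,\hat{\mathcal P})\le C(\tau_K+\bar r).$$

*Proof.* We construct a regular family $\hat{\mathcal F}$ with
$$E\rho(\hat{\mathcal F},\mathcal F_K)^2\le C(\tau_K+\bar r),\tag{5.1}$$
and take $\hat{\mathcal P}=\psi^{-1}\hat{\mathcal F}$. This suffices for two reasons. First, $f^*=P_{\hat{\mathcal F}}f$ is uniformly bounded, and $E_{p\sim\Pi}\|f-f^*\|_2^2\le C\{\tau_K+\rho(\hat{\mathcal F},\mathcal F_K)^2\}$. Second, $D(p\|q)\le C\|\psi p-\psi q\|_2^2$ for bounded log-densities (Barron and Sheu 1991, Lemma 1).

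Since $\rho$ is bounded on regular families, we may assume that $N_{\ge2K+1}\ge2N_{\max}$. We may likewise assume $r_1<1$ in Step 3 and $r_2<1$ in Step 4.

*Step 1: blocks.* Sort the subpopulations by size and assign them alternately to two halves. For $j\le2K+1$, each half has at least $(N_{\ge j}-N_{\max})/2\ge N_{\ge j}/4$ observations in subpopulations of size at least $j$.

Use the first half for $j=2$ or $j=K+1$, and the second half for $j=2K+1$. Cut each sample in the relevant half into $\lfloor N_i/j\rfloor$ blocks of size $j$. This gives $b_j\ge N_{\ge j}/(8j)$ blocks. The fraction $v_{ij}$ coming from subpopulation $i$ is at most $CN_{\max}/N_{\ge2K+1}$.

Let $f_i=\psi p_i$, let $\xi_i\in\mathbb R^K$ be its first $K$ scores, and write $\varphi=(\varphi_1,\dots,\varphi_K)^T$. Set
$$\pi_j=\sum_iv_{ij}\delta_{\xi_i},\qquad \bar\tau=\sum_j\sum_iv_{ij}\|f_i-\mu-\xi_i^T\varphi\|_2^2 ,$$
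where $j$ runs over the block sizes. Then $E\bar\tau\le3\tau_K$ and $|\xi_i|\le2M$. The identity $\varphi_k=\lambda_k^{-1}E\{\xi_{ik}(f_i-\mu)\}$ gives $\|\varphi_k\|_{C^s}\le2M/\sqrt\lambda$.

By Hoeffding's inequality, all the $\pi_j$ have covariance at least $\lambda I/2$, except with probability $C\exp(-cN_{\ge2K+1}/N_{\max})$. The exceptional event contributes at most $C\bar r$ to (5.1).

Condition from now on on densities $p_1,\dots,p_n$ outside this event. The models $(\mu,\varphi,\pi_j)$ are regular for a constant $R$ determined by $M$ and $\lambda$, and all have family $\mathcal F_K$. Write $p^{(j)}$ for the block density of $(\mu,\varphi,\pi_j)$. The blocks of size $j$ are independent, and their average density $\bar q_j=\sum_iv_{ij}p_i^{\otimes j}$ satisfies
$$\|\bar q_j-p^{(j)}\|_2^2\le C\bar\tau.\tag{5.2}$$

*Step 2: selection using size $2K+1$.* Suppose that the first half has produced a finite set $\mathcal N$ of regular families. Fix regular coordinates for each $a\in\mathcal N$. Let $\mathcal H_a$ consist of the densities on $\mathcal T^{2K+1}$ of all $R'$-regular models with these coordinates.

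This set is convex, because the covariance of a mixture dominates the mixture of the covariances. Proposition 3.1 gives the separation required in Lemma 5.1.

Let $a$ be the member of $\mathcal N$ nearest to $\mathcal F_K$. By (III) and (5.2),
$$\operatorname{dist}(\bar q_{2K+1},\mathcal H_a)^2\le C\{\rho(\mathcal F_K,\mathcal N)^2+\bar\tau\};$$
this is trivial if $\rho(\mathcal F_K,\mathcal N)>t_0$. So, whenever $t_*$ meets the conditions of Lemma 5.1 with $b=b_{2K+1}$, we obtain $\hat{\mathcal F}$ with
$$E\{\rho(\hat{\mathcal F},\mathcal F_K)^2\mid\mathcal N\}\le C\{t_*^2+\rho(\mathcal F_K,\mathcal N)^2+\bar\tau\}.\tag{5.3}$$

*Step 3: candidates from size $K+1$.* A $C^a$ ball on a $k$-dimensional cube has sup-norm $\epsilon$-entropy $O(\epsilon^{-k/a})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Apply this to $\nu$ and $\phi$, and to $\Lambda$ with an integer $a\ge Ks/d$. By (I), the densities of regular models on $\mathcal T^{K+1}$ have $\epsilon$-entropy at most $C\epsilon^{-d/s}$.

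Take $\epsilon=N_{\ge K+1}^{-s/(2s+d)}$. Apply Lemma 5.1 to an $\epsilon$-net of these densities, with the $L^2$ metric, singleton sets $\mathcal H_a$ and $t_*=C\epsilon$. Together with (5.2), this gives $\hat q$ such that
$$E\|\hat q-p^{(K+1)}\|_2^2\le C(r_1+\bar\tau).$$

Let $\mathcal N$ be the set in Proposition 4.1 for $q=\hat q$ and $\eta=\sqrt{r_1}$. Then $E\rho(\mathcal F_K,\mathcal N)^2\le C(r_1+\bar\tau)$. Since $b_{2K+1}\eta^2\ge c$, part (i) of the proposition allows $t_*=C\eta$ in (5.3). The resulting risk is at most $C(r_1+\bar\tau)$.

*Step 4: candidates from pairs.* Put $\gamma=r_2$ and $\ell=\lceil\log(e/\gamma)\rceil$. Let $P$ project onto piecewise polynomials of degree less than $s$, on a regular grid of mesh comparable to $\gamma^{-1/(2s)}$. This space has dimension $J\asymp\gamma^{-d/(2s)}$ and an orthonormal basis $\chi=(\chi_1,\dots,\chi_J)^T$ with $|\chi(x)|^2\le CJ$. Moreover,
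$$\|(I-P)p_i\|_2^2\le C\gamma,\qquad J/b_2\le C\gamma^2 .$$

Let $\hat\Sigma$ be the symmetrized average of $\chi(X)\chi(X')^T$ over the pairs $(X,X')$. Its expectation $\Sigma$ is the matrix of $\sum_iv_{i2}\,Pp_i\otimes Pp_i$.

We use the matrix Bernstein inequality (Tropp 2015, Theorem 6.1.1). A sum of independent centered $J\times J$ matrices, with norms at most $U$ and matrix variance $\sigma^2$, has expected norm at most $C(\sigma\sqrt{\log 2J}+U\log2J)$. Here $U\le CJ$ and $\sigma^2\le CJb_2$. Hence
$$E\|\hat\Sigma-\Sigma\|\le C\gamma\ell .$$
Round $\hat\Sigma$ to a sufficiently fine finite grid. This preserves the bound and makes all subsequent choices measurable.

Let $\hat W$ be the span of its leading $\ell^K\wedge J$ eigenvectors. We compare it with
$$W_0=\operatorname{span}\{e^\mu\varphi^\alpha:|\alpha|<\ell\},$$
which has dimension at most $\ell^K$. Expanding $e^{\xi_i^T\varphi}$ gives $\operatorname{dist}(p_{\xi_i},W_0)\le C^\ell/\ell!\le C'\gamma$. By the variational characterization of leading eigenspaces,
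$$\sum_iv_{i2}\operatorname{dist}(Pp_i,\hat W)^2\le\sum_iv_{i2}\operatorname{dist}(Pp_i,PW_0)^2+2\ell^K\|\hat\Sigma-\Sigma\| .$$
Since $\sum_iv_{i2}\|p_i-p_{\xi_i}\|_2^2\le C\bar\tau$, it follows that
$$E\int\operatorname{dist}(p_\theta,\hat W)^2\,\pi_2(d\theta)\le C(\gamma\ell^{K+1}+\bar\tau).$$

Let $\mathcal N$ be the set in Proposition 4.2 for $W=\hat W$ and $\eta=\sqrt\gamma$. Then $\log|\mathcal N|\le C\ell^{K+1}$. Since $b_{2K+1}\gamma\ge c$, we may take $t_*^2=C\gamma\ell^{K+1}$ in (5.3). The resulting risk is at most $C(r_2\ell^{K+1}+\bar\tau)$.

Use whichever of Steps 3 and 4 has the smaller bound; this choice depends only on the sizes. Averaging over the densities proves (5.1). ∎

### 5.3 Optimality

**Theorem 5.2.** *There is $\lambda_0=\lambda_0(K,d,s,M)>0$ such that, for $\lambda\le\lambda_0$ and all sizes $N_1,\dots,N_n$,*
$$\inf_{\hat{\mathcal P}}\ \sup_\Pi\ E\,L(\Pi,\hat{\mathcal P})\ge c\,r .$$
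*The infimum is over all estimated exponential families of dimension at most $K$. The supremum is over laws obeying (A1), (C1) and $\tau_K=0$.*

*Proof.* Let $g(x)=2x_1-1$ and $q_k=1+a_kg$. Choose $0<a_0<\dots<a_K\le1/2$ so small that $\|\psi q_k\|_{C^s}\le M/2$. For each $k$, the functions
$$1,\ \log q_0,\ \dots,\ \log q_K,\ g/q_k\tag{5.4}$$
are linearly independent on every subcube. To see this, differentiate with respect to $g$ and compare poles.

Let $\Pi_0$ be uniform on $q_0,\dots,q_K$. Its covariance has rank $K$; let $\lambda_0$ be half its $K$th eigenvalue. Every law below has $K+1$ atoms, obtained by small changes of the masses and small $C^s$ changes of the $q_k$. All therefore belong to the class.

*Step 1: reduction to testing.* Let $V_\Pi$ be the span of $1$ and the logarithms of the atoms of $\Pi$. Let $\Delta(\Pi,\Pi')$ be the largest $L^1$ distance from the logarithm of an atom of $\Pi'$ to $V_\Pi$. We claim that every exponential family $\mathcal Q$ of dimension at most $K$ satisfies
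$$L(\Pi,\mathcal Q)+L(\Pi',\mathcal Q)\ge c\,\Delta(\Pi,\Pi')^2.\tag{5.5}$$

Suppose that the left side is less than $\zeta^2$. As $\Delta$ is bounded, we may assume that $\zeta$ is small. We use Pinsker's second inequality (Tsybakov 2009, Lemma 2.5),
$$\int p\,|\log(p/q)|\le D(p\|q)+\sqrt{2D(p\|q)}.$$
It shows that the logarithm of each atom of either law is within $C\zeta$ in $L^1$ of a log-density from $\mathcal Q$.

The log-densities of $\mathcal Q$ and the constants span a space of dimension at most $K+2$. By (5.4), the $K+1$ approximants for $\Pi$, together with $1$, form a uniformly well-conditioned basis of this space. The approximants for $\Pi'$ thus have bounded coordinates in that basis. Hence $\Delta\le C\zeta$, proving (5.5).

*Step 2: the parametric term.* Consider the map from $K+1$ real atoms and their masses to the moments of orders $0,\dots,2K+1$. At the uniform law on $a_0,\dots,a_K$, its Jacobian is a confluent Vandermonde matrix with rescaled columns, so it is nonsingular. There is therefore a smooth curve of probability laws, with atoms $a_k(t)$, that fixes the moments through order $2K$ and changes the next moment by $t$.

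Some $a_k'(0)$ is nonzero. Otherwise the Vandermonde equations would force the derivatives of the masses to vanish as well.

Let $\Pi_t$ be the corresponding law on the densities $1+a_k(t)g$. For $j\le2K$, the density of a sample of size $j$ depends only on the fixed moments, so it does not change with $t$. For larger $j$, revealing the atom's label bounds the KL divergence by $Cjt^2$. The divergence between the laws of all the data is thus at most $CN_{\ge2K+1}t^2$.

On the other hand,
$$\log(1+a_k(t)g)=\log q_k+t\,a_k'(0)\,g/q_k+O(t^2).$$
By (5.4), $\Delta(\Pi_0,\Pi_t)\ge c|t|$ for small $t$. Take $t^2=c(1\wedge N_{\ge2K+1}^{-1})$. Le Cam's two-point argument and (5.5) give the lower bound $c(1\wedge N_{\ge2K+1}^{-1})$.

*Step 3: the nonparametric term.* Choose a unit vector $(\beta_0,\dots,\beta_K)$ with
$$\sum_k\beta_ka_k^l=0,\qquad l=0,\dots,K-1.\tag{5.6}$$
For a large constant $J_0$ and a small constant $c_0$, set
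$$J=\Big\lceil\max\big\{J_0,\ N_{\ge K+1}^{d/(2s+d)},\ N_{\ge2}^{d/(4s+d)}\big\}\Big\rceil,\qquad \epsilon=c_0J^{-s/d}.$$

Place $J$ disjoint cubes of side comparable to $J^{-1/d}$ in $\{x_1>1/2\}$. On cube $l$, put a rescaled copy $h_l$ of a fixed smooth bump with integral zero and sup-norm one. For $\sigma\in\{-1,1\}^J$, let $\Pi_\sigma$ be uniform on the densities
$$q_k^\sigma=q_k+\beta_k\,\epsilon\sum_l\sigma_lh_l .$$
The perturbations have $C^s$ norm at most $Cc_0$.

For a subpopulation of size $j\ge K+1$, the KL divergence from its law under $\Pi_0$ is at most $Cj\epsilon^2$. For $j=1$ it is zero, by (5.6).

For $2\le j\le K$, expand $\sum_k(q_k^\sigma)^{\otimes j}$ in $\epsilon$. The linear term is a sum over $k$ of $\beta_k$ times a polynomial in $a_k$ of degree at most $j-1$. It vanishes by (5.6). The joint density therefore changes by $O(\epsilon^2)$, and the divergence is $O(\epsilon^4)$.

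The total divergence is at most
$$C(N_{\ge K+1}\epsilon^2+N_{\ge2}\epsilon^4)\le Cc_0^2J .$$

The Varshamov–Gilbert lemma gives at least $2^{J/8}$ sign vectors at mutual Hamming distance at least $J/8$. Take two of them, $\sigma$ and $\sigma'$, and an index $k$ with $\beta_k\ne0$. Suppose that an element of $V_{\Pi_\sigma}$ is within $\delta$ of $\log q_k^{\sigma'}$ in $L^1$.

On $\{x_1\le1/2\}$ there is no perturbation. So (5.4) forces the coefficients of this element to be within $C\delta$ of those of $\log q_k^\sigma$. Consequently
$$c\epsilon\le\|\log q_k^\sigma-\log q_k^{\sigma'}\|_1\le C\delta ,$$
and $\Delta(\Pi_\sigma,\Pi_{\sigma'})\ge c\epsilon$. Fano's inequality and (5.5) give the lower bound
$$c\min\big\{1,\ N_{\ge K+1}^{-2s/(2s+d)},\ N_{\ge2}^{-2s/(4s+d)}\big\}.$$
The larger of the bounds in Steps 2 and 3 is at least $cr$. ∎

We do not know whether the logarithmic factor in Theorem 5.1 can be removed.

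### 5.4 New Densities, Mean and Covariance

**Corollary 5.1.** *Assume (A1) and (C1). Given $N$ observations from a new density $p\sim\Pi$, let $\hat p$ be the maximum likelihood estimate in $\hat{\mathcal P}$, with the parameter restricted to a sufficiently large fixed ball. Then*
$$E\,D(p\,\|\,\hat p)\le C(\tau_K+\bar r+1/N).$$

*Proof.* Use regular coordinates $(\nu,\phi)$ on $\hat{\mathcal F}$. Take the ball large enough to contain the coordinates of every $P_{\hat{\mathcal F}}f$. Let $\theta^*$ minimize $D(p\|p_\theta)$ on the ball. The proof of Theorem 5.1 bounds $E\,D(p\|p_{\theta^*})$ by $C(\tau_K+\bar r)$.

Let $\bar\phi$ be the sample mean of $\phi$. Strong convexity and the definition of the maximizer $\hat\theta$ give
$$c|\hat\theta-\theta^*|^2\le D(p\|p_{\hat\theta})-D(p\|p_{\theta^*})\le|\hat\theta-\theta^*|\,\Big|\bar\phi-\int\phi p\Big| .$$
So the middle expression has expectation at most $C/N$. ∎

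For $d=1$, $s=2$, $\tau_K=0$ and equal sizes $m\ge2K+1$, the bound is of order $(nm)^{-4/5}+e^{-cn}+1/N$. The terms $m^{-4/3}$ and $1/n$ in the earlier bound have both disappeared.

The same three thresholds govern the estimation of $\mu$ and $G$.

**Corollary 5.2.** *Suppose that all $N_i\le\bar N$. Over the class in Theorem 5.2, for each $\beta\in(0,1)$,*
$$c\,r\le\inf_{\hat\mu,\hat G}\ \sup_\Pi\ E\big(\|\hat\mu-\mu\|_2^2+\|\hat G-G\|_2^2\big)\le C_{\beta,\bar N}\,r^\beta .$$

*Proof.* For two laws in the class, the eigenvalue equation gives
$$\operatorname{dist}\big(\varphi_k',\operatorname{span}(\varphi_1,\dots,\varphi_K)\big)\le\|G-G'\|_2/\lambda .$$
The laws in the proof of Theorem 5.2 therefore satisfy $\Delta(\Pi,\Pi')\le C(\|\mu-\mu'\|_2+\|G-G'\|_2)$. The same testing arguments prove the lower bound.

For the upper bound, we may assume that $r$ is small. Split the subpopulations alternately by size. From one half, obtain $\hat{\mathcal F}$ with coordinates $(\nu,\phi)$. By (5.1), $\rho=\rho(\hat{\mathcal F},\mathcal F_K)$ satisfies $E\rho^2\le Cr\log^{K+1}(e/r)$. Condition on this half.

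Write $P_{\hat{\mathcal F}}f=\nu+\theta^T\phi$. Then $|\theta|\le C$, and the mean and covariance of this projection are within $C\rho$ of $\mu$ and $G$. It remains to estimate $E\theta^\alpha$ for $|\alpha|\le2$.

Define
$$\mathcal L(H)=\int_{\mathcal T^K}(\partial^\alpha H)(\phi[y])\,e^{\nu[y]}dy,\qquad\text{so that}\qquad\mathcal L(e^{\theta^T\cdot})=\theta^\alpha e^{KB(\theta)}.$$
For polynomials $H$ of degree less than $l$, expansion in Legendre polynomials on a cube inside $\mathbb B$ gives $|\mathcal L(H)|\le C^l\|H\|_{L^2(\mathbb B)}$. On these polynomials, therefore, $\mathcal L(H)=\int_{\mathbb B}hH$ for a polynomial $h$ with $\|h\|_{L^2(\mathbb B)}\le C^l$.

Put $Z(y)=h(\phi[y])\,\omega(y)\,e^{-\nu[y]}$. By (3.1) and Taylor expansion of the exponential,
$$\|Z\|_2\le C^l,\qquad\int Z\,p_\theta^{\otimes K}=e^{-KB(\theta)}\int_{\mathbb B}h(v)e^{\theta^Tv}dv=\theta^\alpha+O(C^l/l!).$$
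Replacing $p_\theta$ by $p$ changes the integral by at most $C^l\rho$.

The other half has at least $c/(\bar Nr)$ subpopulations of size at least $K$. Average $Z$ over one block from each. The mean squared error is at most
$$C_{\bar N}\,C^l\{r\log^{K+1}(e/r)+(l!)^{-2}\}.$$
Choose the least $l$ with $l!\ge1/r$. Then $l=o(\log(1/r))$ as $r\to0$, and the bound is $r^{1-o(1)}$. ∎
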